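# SHARP ACCURACY LIMITS OF GLOBAL SPHERICAL HARMONIC GRAVITY MODELS FOR POWERED DESCENT TO A HOMOGENEOUS ELLIPSOID

Claude

*Autonomous unpublished manuscript*

This paper determines how accurate a spherical harmonic gravity model can be when one exterior expansion must serve every landing site and its coefficients may be chosen freely. For a homogeneous nonspherical ellipsoid with semi-axes $\alpha\ge\beta\ge\gamma$, the least possible maximum gravity error at degree $N$ has exact order $N^{-3/2}\rho^N$. The ratio $\rho$ is explicit, is independent of $\beta$, and satisfies $1-\rho\sim4e^{-\pi^2\alpha/(4\gamma)}$ as $\alpha/\gamma\to\infty$. A reweighting of the usual coefficients attains this order. For soft landings with a fixed flight time, bounded acceleration and a quadratic altitude floor, the least possible worst-case guidance correction has exact order $N^{-2}\rho^N$. On a 4:2:1 ellipsoid, every model of degree at most 401 has a mean surface gravity error above 1%.

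## INTRODUCTION

A trajectory designed on board a lander is only as accurate as the gravity model behind it. Pinson and Lu compute asteroid descent trajectories from a sequence of convex programs, with gravity evaluated along the preceding iterate.[1] They use an exterior spherical harmonic model down to the surface of a homogeneous triaxial ellipsoid, treat its degree as the means of setting the accuracy, and emphasize the freedom to change the landing site. Their experiments use degree two, but the algorithm accepts any degree. The question studied here is how far a higher degree can improve the method.

The usual series can diverge inside the smallest centered sphere that contains the body, and this divergence has been studied in detail.[2,3] Padé approximants have been proposed for continuing the series.[4] Other remedies replace it by polyhedron models, ellipsoidal harmonics or interior expansions.[5,6,7] Pinson and Lu later adopted an interior expansion near the surface.[8]

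Divergence does not settle the question, because the coefficients of a finite model need not be those of the series. By the Runge–Krarup theorem, refitted models approximate the field arbitrarily well down to the surface.[9] Bucha and Sansò have computed such models for Bennu.[10] General theorems on harmonic approximation give geometric convergence when the potential continues across a regular surface.[11,12] They do not provide an explicit best ratio, and no earlier determination of that ratio for a triaxial ellipsoid is known to the author.

Two lines of work are closest to this one. Trefethen showed that polynomial methods for planar Laplace problems converge extremely slowly on nonconvex domains, with the inverted ellipse as a main example.[13] That example is the planar counterpart of the present problem. The cause is conformal crowding, which Gopal and Trefethen had used to prove exponential degree bounds in the plane.[14] The second line is the classical summation of a power series by a conformal change of variable.[15] Both ideas are used below. The contributions here are an inequality that transfers planar lower bounds to bodies without symmetry, and a three dimensional construction that matches it on every homogeneous nonspherical ellipsoid, including the power of $N$.

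The paper first formulates the approximation problem and derives lower bounds by projection. One of these holds for irregular bodies of nonuniform density. A change of variables then produces the matching model, and the main result is stated in Proposition 5. The effect on the descent follows, along with a much faster rate that is available when the site is fixed in advance. The bounds are then evaluated for the asteroids of Reference 1.

## PROBLEM FORMULATION

The asteroid is the homogeneous ellipsoid $E=\{x:x^TA^{-1}x<1\}$, where $A=\mathrm{diag}(\alpha^2,\beta^2,\gamma^2)$, $\alpha\ge\beta\ge\gamma>0$ and $\alpha>\gamma$. Its surface is $S$, its closed exterior is $\Omega$, its gravitational parameter is $\mu$ and its potential is $U$. In the body frame, a spacecraft with thrust acceleration $a_t$ obeys

$$\ddot r=a_t-2\omega\times\dot r-\dot\omega\times r-\omega\times(\omega\times r)+\nabla U(r).\tag{1}$$

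The trajectory designer replaces $U$ by a model of degree at most $N$,

$$h(x)=\sum_{l=0}^N|x|^{-l-1}Y_l(x/|x|),\tag{2}$$

where each $Y_l$ is an arbitrary real spherical harmonic of degree $l$. These models form a space $\mathcal H_N$. Errors are measured relative to the mean normal surface gravity $\bar g=4\pi\mu/|S|$:

$$e_{\max}(h)=\frac1{\bar g}\max_S|\nabla U-\nabla h|,\qquad e_{\rm mean}(h)=\frac1{4\pi\mu}\int_S|\nabla U-\nabla h|\,dS.\tag{3}$$

Clearly $e_{\rm mean}\le e_{\max}$. The function $|\nabla U-\nabla h|$ is subharmonic outside the body and vanishes at infinity, so its maximum on $S$ is also its maximum on $\Omega$.

The letters $c$ and $C$ denote positive constants that depend only on $\alpha/\gamma$ and may change from line to line. Proofs about the ellipsoid use units with $\gamma=\mu=1$, in which $\alpha^{-2}\le\bar g\le1$.

Maclaurin's theorem states that confocal homogeneous ellipsoids of equal mass have the same potential at points outside both.[16] Let $f=\sqrt{\alpha^2-\gamma^2}$ and $f_2=\sqrt{\beta^2-\gamma^2}$. Shrinking a confocal ellipsoid onto the focal disk gives

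$$U(x)=\mu\left\langle\frac1{|x-y|}\right\rangle,\qquad y=(f\xi_1,\,f_2\xi_2,\,0),\qquad x\in\Omega.\tag{4}$$

The brackets average over $\xi$ in the unit disk with probability density $\frac3{2\pi}\sqrt{1-|\xi|^2}$. The coordinate $\xi_1$ has density $\frac34(1-\xi_1^2)$. The points $y$ fill a compact subset of $E$, so Eq. (4) is smooth on a neighborhood of $\Omega$.

The convergence ratio comes from a planar ellipse with foci $\pm1$. With $a=\alpha/f$ and $b=\gamma/f$, so that $a^2-b^2=1$, define

$$D=\{\zeta\in\mathbb C:p(\zeta)<1\},\qquad p(\zeta)^2=\frac{(\mathrm{Re}\,\zeta)^2}{a^2}+\frac{(\mathrm{Im}\,\zeta)^2}{b^2}.\tag{5}$$

The function $p$ is a norm, and $b\,p(\zeta)\le|\zeta|\le a\,p(\zeta)$. Let $\varphi$ map $D$ conformally onto the unit disk with $\varphi(0)=0$ and $\varphi'(0)>0$, and let $\psi$ be its inverse. The boundary is analytic, so both maps extend conformally past their boundaries and are bi-Lipschitz. By symmetry, $\varphi$ is odd, and it is real and increasing on $(-a,a)$. The ratio is

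$$\rho=\varphi(1)\in(0,1).\tag{6}$$

To compute it, set $\eta=\operatorname{artanh}(\gamma/\alpha)$ and $k=\pi/(2\eta)$. The sine function maps the strip $|\mathrm{Im}\,u|<\eta$ onto $D$. On this strip, the functions $\ln|\varphi(\sin u)|$ and $\sum_j\ln|\tanh(k(u-j\pi)/2)|$ are harmonic apart from identical logarithmic poles. Both are $\pi$-periodic and vanish on the edges, so they are equal. For $0<u\le\pi/2$ this gives

$$-\ln\varphi(\sin u)=2\sum_{j\in\mathbb Z}\operatorname{artanh}e^{-k|u-j\pi|}.\tag{7}$$

In particular,

$$-\ln\rho=4\sum_{j\ge0}\operatorname{artanh}e^{-(2j+1)\pi^2/(4\eta)}\ \sim\ 4e^{-\pi^2\alpha/(4\gamma)}\qquad(\alpha/\gamma\to\infty).\tag{8}$$

## PROJECTION OF THE PROBLEM AND LOWER BOUNDS

The first result does not require an ellipsoid. Let $B$ be a bounded Lipschitz domain that contains the origin, which is the expansion center. Let $m$ be a positive measure on $B$ of total mass $\mu$, having either a bounded density or compact support in $B$. Its potential is $V(x)=\int|x-y|^{-1}dm(y)$. A function $F$ of one complex variable is regarded as the function $F(x_1+ix_3)$ on space.

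**Proposition 1:** Let $F$ be holomorphic near $\{x_1+ix_3:x\in\overline B\}$ and vanish to order at least $N+1$ at zero. Then every $h\in\mathcal H_N$ satisfies

$$4\pi\left|\int F\,dm\right|\le\int_{\partial B}|F|\,|\nabla V-\nabla h|\,dS.\tag{9}$$

**Proof:** Let $e_2=(0,1,0)$. For a real function $W$, define

$$X[W]=F\,(\nabla W-i\,e_2\times\nabla W)=F\,(\partial_1W-i\partial_3W,\ \partial_2W,\ \partial_3W+i\partial_1W).$$

Since $\nabla F=F'\,(1,0,i)$, the terms containing $F'$ cancel in the divergence, and $\operatorname{div}X[W]=F\,\nabla^2W$.

Take $W=1/|x-y|$ with $y\in B$. The outward flux through $\partial B$ equals the flux through a small sphere about $y$, which tends to $-4\pi F(y)$. Integration in $y$ shows that $X[V]$ has flux $-4\pi\int F\,dm$. Fubini's theorem applies because $\int|x-y|^{-2}dm(y)$ is bounded on $\partial B$.

Now take $W=h$. The flux through the sphere $|x|=s$ is $O(s^{N+1}s^{-N-2}s^2)=O(s)$, so the flux through $\partial B$ is zero.

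Finally, let $W=V-h$ and let $\hat n$ be the unit normal. The vector $\hat n\times e_2$ is orthogonal to $\hat n$ and has length at most one. Therefore

$$|X[W]\cdot\hat n|^2=|F|^2\left[(\nabla W\cdot\hat n)^2+(\nabla W\cdot(\hat n\times e_2))^2\right]\le|F|^2|\nabla W|^2,$$

which proves Eq. (9). ∎

The projection of the ellipsoid along its intermediate axis is $fD$. A power of $\varphi$ is thus a natural test function.

**Proposition 2:** For the homogeneous ellipsoid, every $h\in\mathcal H_N$ with $N\ge1$, and every even $n>N$,

$$e_{\rm mean}(h)\ge I_n:=\frac32\int_0^1(1-s^2)\,\varphi(s)^n\,ds.\tag{10}$$

Moreover, $e_{\max}(h)\ge cN^{-3/2}\rho^N$.

**Proof:** Apply Proposition 1 with $F(z)=\varphi(z/f)^n$ and the measure in Eq. (4). Then $\int F\,dm=I_n$ and $|F|\le1$ on $S$. This gives Eq. (10), and also

$$e_{\max}(h)\ge|S|\,I_n\Big/\int_S|F|\,dS.$$

Since $\ln\varphi$ is Lipschitz on $[1/2,1]$, one has $\varphi(s)^n\ge c\rho^n$ on $[1-1/n,1]$. Hence $I_n\ge cn^{-2}\rho^n$.

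For $x\in S$ and $\zeta=(x_1+ix_3)/f$, the equation of the ellipsoid reads $1-p(\zeta)^2=x_2^2/\beta^2$. The bi-Lipschitz property gives $1-|\varphi(\zeta)|\ge cx_2^2/\beta^2$. Parametrizing $S$ by the unit sphere yields

$$\int_S|F|\,dS\le C\int_{-1}^1e^{-cns^2}ds\le Cn^{-1/2}.$$

The result follows by taking the even $n\in\{N+1,N+2\}$. ∎

The need for an exponentially large degree does not depend on the ellipsoidal shape, the uniform density or the position of the expansion center.

**Proposition 3:** Let $B$ and $m$ be as in Proposition 1. Suppose that $B$ lies in a slab $|x_3-z_0|<H/2$ and that a fraction $\vartheta$ of the mass lies in $x_1\ge L$. Define $e_{\rm mean}$ by Eq. (3) with $V$ and $\partial B$. Then every $h\in\mathcal H_N$ satisfies

$$e_{\rm mean}(h)\ge\frac\vartheta2-(2N+4)\,e^{-\pi L/H}.\tag{11}$$

In particular, a mean error of at most $\vartheta/4$ requires $N+2\ge(\vartheta/8)\,e^{\pi L/H}$.

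**Proof:** The variable $s=\exp(\pi(z-iz_0)/H)$ satisfies $\mathrm{Re}\,s\ge0$ on the closed projected slab. Its value $s_0$ at $z=0$ has $|s_0|=1$ and $\mathrm{Re}\,s_0>0$. With $n=N+1$ and $R=e^{\pi L/H}$, put

$$F_1=\frac{s-s_0}{s+\bar s_0},\qquad F_2=\frac s{s+R},\qquad F=F_1^nF_2.$$

Both $F_1$ and $F_2$ have modulus at most one, and $F$ meets the hypotheses of Proposition 1.

The bounds $|F_1^n-1|\le\min\{2,\ 2n/|s+\bar s_0|\}$ and $|s|\le|s+\bar s_0|+1$ give $|s|\,|F_1^n-1|\le2n+2$. Since $|s+R|\ge R$, it follows that $|F-F_2|\le(2n+2)/R$.

Also, $\mathrm{Re}\,F_2\ge0$ throughout the slab, and $\mathrm{Re}\,F_2\ge1/2$ where $|s|\ge R$, that is, where $x_1\ge L$. Thus $\mu^{-1}\mathrm{Re}\int F\,dm\ge\vartheta/2-(2n+2)/R$, and Eq. (9) completes the proof. ∎

## CHANGE OF VARIABLES AND A MATCHING MODEL

Return to the homogeneous ellipsoid, and let $U_l$ be the term of degree $l$ in its usual expansion at infinity. The model below multiplies each $U_l$ by a weight. The weights come from expanding $\sum_l\zeta^lU_l$ in the variable $w=\varphi(\zeta)$, truncating, and evaluating at $\zeta=1$. Before truncation the series is multiplied by

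$$M(\zeta)=\frac{(a^2-\zeta^2)(b^2+\zeta^2)}{a^2b^2}.\tag{12}$$

This factor satisfies $M(1)=1$ and vanishes at the four vertices of $D$. Its zeros keep the error from concentrating at the tips and poles of the asteroid. Writing $[w^j]$ for a Taylor coefficient, define

$$h_N=\sum_{l=0}^N\lambda_{N,l}\,U_l,\qquad\lambda_{N,l}=\sum_{j=l}^N\rho^j\,[w^j]\Big(M(\psi(w))\,\psi(w)^l\Big).\tag{13}$$

The weights are real and depend only on $N$, $l$ and $\alpha/\gamma$.

**Proposition 4:** Let $N\ge2$, $x\in\Omega$ and $\kappa=\sqrt{x^TA^{-1}x}$. Then

$$|\nabla U(x)-\nabla h_N(x)|\le C\,\bar g\,N^{-3}\rho^N\left(\frac1N+\min\{\kappa-1,1\}\right)^{-3/2}.\tag{14}$$

There is also the fully explicit bound

$$e_{\max}(h_N)\le64\,(\alpha/\gamma)^6\sum_{j>N}j^2\rho^j.\tag{15}$$

**Proof:** *Step 1: location of the singularities.* Fix $x\in\Omega$. The point $y=0$ has probability zero in Eq. (4) and is ignored. Put

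$$Q(\zeta)=|x|^2-2\zeta\,x\cdot y+\zeta^2|y|^2=|y|^2(\zeta-\tau)(\zeta-\bar\tau),\qquad\tau=\frac{x\cdot y+i|x\times y|}{|y|^2}.$$

Note that $|\tau|=|x|/|y|$. The matrix $K=b^2|y|^2I+yy^T$ has eigenvalue $a^2|y|^2$ along $y$ and $b^2|y|^2$ perpendicular to $y$. Hence $p(\tau)^2=x^TK^{-1}x$.

Let $\nu=A^{-1}x/\kappa$ and $\sigma=(f\nu_1,f_2\nu_2)$. Then

$$\nu\cdot x=\kappa,\qquad\nu\cdot y=\sigma\cdot\xi,\qquad1=\nu^TA\nu=|\nu|^2+|\sigma|^2,\qquad|\nu|\ge1/\alpha.$$

Since $b|y|\le|\xi|$, it follows that $0<\nu^TK\nu\le1-\Delta$, where

$$\Delta=|\nu|^2\left(1-|\xi|^2\right)+\left(|\sigma|^2-(\sigma\cdot\xi)^2\right).\tag{16}$$

Both terms of $\Delta$ are nonnegative. The Cauchy–Schwarz inequality gives $\kappa^2\le(\nu^TK\nu)\,p(\tau)^2$, and therefore

$$p(\tau)=p(\bar\tau)\ge\kappa(1-\Delta)^{-1/2}\ge\kappa+\Delta/2\ge1.\tag{17}$$

Thus $Q$ has no zero in $D$. Choose the branch of $Q^{1/2}$ on $D$ that equals $|x|$ at zero, and set

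$$G(\zeta)=-(x-\zeta y)\,Q(\zeta)^{-3/2}.$$

*Step 2: the error series.* Let $d_1\le d_2$ be the distances from $\zeta$ to the points $\tau$ and $\bar\tau$. In the Hermitian norm,

$$|x-\zeta y|^2=|y|^2(d_1^2+d_2^2)/2\le|y|^2d_2^2,\tag{18}$$

so $|G|\le(|y|d_1)^{-2}$.

Let $\zeta=\psi(w)$ with $|w|=1-\delta$. For each real linear functional $\ell\le p$, the function $1-\ell(\psi(w))$ is positive and harmonic, with value one at zero. Harnack's inequality therefore gives

$$1-p(\zeta)\ge\delta/2.\tag{19}$$

Consequently,

$$|y|d_1\ge|y|\,b\,\big(p(\tau)-p(\zeta)\big)\ge|y|\,b\,p(\tau)\,\delta/2\ge\frac{b|x|\delta}{2a}\ge\frac\delta{2\alpha},$$

and $|G|\le4\alpha^2/\delta^2$.

The average $\langle G\rangle$ is thus holomorphic in $D$. Since $Q>0$ on $[0,1]$, its value at $\zeta=1$ is $\nabla U(x)$. By the Legendre generating function, its Taylor series at zero is $\sum_l\zeta^l\nabla U_l(x)$. Define

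$$\Phi(w)=M(\psi(w))\,\langle G(\psi(w))\rangle=\sum_{j\ge0}\Phi_jw^j,\qquad|w|<1.$$

Then $\Phi(\rho)=\nabla U(x)$, and Eq. (13) says that $\nabla h_N(x)=\sum_{j\le N}\Phi_j\rho^j$. Hence

$$\nabla U(x)-\nabla h_N(x)=\sum_{j>N}\Phi_j\rho^j.\tag{20}$$

On $D$ one has $|M|\le4\alpha^2$. Cauchy's estimate with $\delta=1/j$ gives $|\Phi_j|\le64\alpha^4j^2$ for $j\ge2$. Together with $\bar g\ge\alpha^{-2}$, this proves Eq. (15).

For Eq. (14) it suffices to show that

$$\int_{|w|=1-\delta}|\Phi'''|\,|dw|\le C\Lambda^{-3/2},\qquad\Lambda=\delta+\min\{\kappa-1,1\},\qquad0<\delta\le\tfrac12.\tag{21}$$

Indeed, for $j>N$, Cauchy's formula for $\Phi'''$ with $\delta=1/j$ then gives

$$|\Phi_j|\le Cj^{-3}\left(\tfrac1j+\min\{\kappa-1,1\}\right)^{-3/2}\le CN^{-3}\left(\tfrac1N+\min\{\kappa-1,1\}\right)^{-3/2},$$

and Eq. (20) can be summed.

*Step 3: pointwise bounds.* The first three derivatives of $\psi$ are bounded. Hence $|\Phi'''|\le C\langle T\rangle$, where $T=\sum_{j=0}^3|\partial_\zeta^j(MG)|$.

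Suppose first that $|\tau|\ge2a$. On the disk $|\zeta|\le3a/2$ one has $|Q|\ge|x|^2/16$ and $|x-\zeta y|\le2|x|$. Cauchy's estimates give $T\le C$ on $D$. Since $\Lambda\le3/2$, these points $y$ contribute at most $C\Lambda^{-3/2}$ to Eq. (21).

Suppose from now on that $|\tau|<2a$. Then $1/(2a)<|y|\le f$, $\kappa\le|x|\le2\alpha$ and $d_2\le3a$. Differentiating the factored form of $Q$ and using Eq. (18) gives $|\partial_\zeta^jG|\le Cd_1^{-3/2-j}d_2^{-1/2}$ for $j\le3$. Therefore

$$T\le C\,|M(\zeta)|\,d_1^{-9/2}d_2^{-1/2}+Cd_1^{-4}.\tag{22}$$

The segment from $\zeta$ to the nearer of $\tau$ and $\bar\tau$ meets $\partial D$ at a point $\zeta_*=a\cos\theta+ib\sin\theta$. As a smooth function of $\theta$, $M(\zeta_*)$ vanishes at every multiple of $\pi/2$. Hence $|M(\zeta_*)|\le C\,|\mathrm{Re}\,\zeta_*|\,|\mathrm{Im}\,\zeta_*|$.

Because $2\,\mathrm{Im}\,\tau\le d_1+d_2$, one has $|\mathrm{Im}\,\zeta_*|\le2d_2$. The identity $x\cdot y=\kappa(\alpha^2\sigma_1\xi_1+\beta^2\sigma_2\xi_2)$ gives $|\mathrm{Re}\,\tau|\le C|\sigma|$, so $|\mathrm{Re}\,\zeta_*|\le C|\sigma|+d_1$. Finally, $|M(\zeta)-M(\zeta_*)|\le Cd_1$. These bounds give $|M(\zeta)|\le C(|\sigma|d_2+d_1)$, and Eq. (22) becomes

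$$T\le C\left(|\sigma|\,d_1^{-9/2}+d_1^{-4}\right).\tag{23}$$

*Step 4: integration.* On the circle $|w|=1-\delta$, Eq. (17) and Eq. (19) give $|\psi(w)-\tau|\ge c(\Lambda+\Delta)$. If $w_0$ minimizes this distance on the circle, then also

$$|\psi(w)-\tau|\ge\tfrac12|\psi(w)-\psi(w_0)|\ge c|w-w_0|.$$

The same argument applies to $\bar\tau$. Thus $\int d_1^{-s}|dw|\le C(\Lambda+\Delta)^{1-s}$ for $s=4$ and $s=9/2$, and

$$\int_{|w|=1-\delta}T\,|dw|\le C\left(|\sigma|(\Lambda+\Delta)^{-7/2}+(\Lambda+\Delta)^{-3}\right).\tag{24}$$

It remains to average over $\xi$. Let $\chi$ be the polar angle of $\xi$ measured from $\sigma$, or from any fixed direction if $\sigma=0$. This angle is uniform and independent of $|\xi|$. For every $s>0$,

$$\Pr(1-|\xi|^2\le s)\le s^{3/2},\qquad\Pr(|\sin\chi|\le s)\le s.$$

By Eq. (16), the event $\Delta\le s$ requires both $1-|\xi|^2\le\alpha^2s$ and $|\sigma|^2\sin^2\chi\le s$. Hence

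$$\Pr(\Delta\le s)\le\alpha^3s^{3/2},\qquad|\sigma|\Pr(\Delta\le s)\le\alpha^3s^2.$$

Split the average of Eq. (24) into the ranges $\Delta\le\Lambda$ and $2^{j-1}\Lambda<\Delta\le2^j\Lambda$ for $j\ge1$. The total is at most $C\sum_{j\ge0}(2^j\Lambda)^{-3/2}\le C\Lambda^{-3/2}$. This proves Eq. (21). ∎

The bounds now match in two regimes: high degree on a fixed asteroid, and small fixed error on an increasingly elongated one. For $0<u\le\pi/2$, let

$$\vartheta(u)=\frac32\int_{\sin u}^1(1-s^2)\,ds=\frac{(1-\sin u)^2(2+\sin u)}2.$$

**Proposition 5:** For every homogeneous ellipsoid with $\alpha\ge\beta\ge\gamma$ and $\alpha>\gamma$, and every $N\ge2$,

$$c\,N^{-3/2}\rho^N\le\inf_{h\in\mathcal H_N}e_{\max}(h)\le C\,N^{-3/2}\rho^N,\tag{25}$$

where $c$, $C$ and $\rho$ depend only on $\alpha/\gamma$.

Furthermore, fix $0<\varepsilon<1$, and let $N_\varepsilon$ be the least degree at which some model has error at most $\varepsilon$, in either sense of Eq. (3). If $\vartheta(u)>\varepsilon$, then as $\alpha/\gamma\to\infty$, with $\beta$ arbitrary,

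$$\frac{\pi u}2\le\liminf\frac\gamma\alpha\ln N_\varepsilon\le\limsup\frac\gamma\alpha\ln N_\varepsilon\le\frac{\pi^2}4.\tag{26}$$

In particular, both limits tend to $\pi^2/4$ as $\varepsilon\to0$.

**Proof:** Equation (25) combines Proposition 2 with Eq. (14).

By Eq. (10) and monotonicity, $e_{\rm mean}(h)\ge\vartheta(u)\,\varphi(\sin u)^{N+2}$. By Eq. (7), $-\ln\varphi(\sin u)\sim2e^{-ku}$, and $k\sim\pi\alpha/(2\gamma)$. This gives the lower bound in Eq. (26).

For the upper bound, use $\sum_{j>N}j^2\rho^j\le2\rho^{N/2}(1-\sqrt\rho)^{-3}$ in Eq. (15). By Eq. (8), a degree of order $(\alpha/\gamma)\,e^{\pi^2\alpha/(4\gamma)}$ makes $e_{\max}(h_N)\le\varepsilon$. ∎

## EFFECT ON THE DESCENT TRAJECTORY

A soft landing is a path $r:[0,t_f]\to\Omega$ with Lipschitz velocity, $r(t_f)\in S$ and $\dot r(t_f)=0$. Suppose that it was designed with the model $h$. By Eq. (1), flying the same path in the true field requires adding $\nabla h-\nabla U$ to the planned thrust acceleration, whatever the rotation of the asteroid. The integrated guidance correction is

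$$J(h,r)=\int_0^{t_f}|\nabla U(r(t))-\nabla h(r(t))|\,dt.\tag{27}$$

This measures the departure from the planned thrust history. It is not the net change in propellant.

Two Bernstein inequalities are needed. The first is a weak form of a theorem of Szegő.[17] If $P$ is a harmonic polynomial of degree at most $N$, with $N\ge1$, then on any ball of radius $R$,

$$\max|\nabla P|\le\frac{5N}R\max|P|.\tag{28}$$

For completeness, take the unit ball and $|P|\le1$. On great circles of concentric spheres, $P$ is a trigonometric polynomial of degree at most $N$. Its first and second angular derivatives are therefore bounded by $N$ and $N^2$. For a unit vector $e$, Laplace's equation then shows that $Z(s)=e^{s/2}P(\exp(s)\,e)$ satisfies $|Z''|\le2N^2+1/4$ for $s\le0$. Taylor's formula with step $1/N$ gives $|Z'(0)|\le3N+1/8$, so the radial derivative on the unit sphere is at most $4N$. The maximum principle gives Eq. (28).

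The second inequality is

$$\sup_\Omega|\nabla h|\le\frac{CN}\gamma\sup_\Omega|h|,\qquad h\in\mathcal H_N,\quad N\ge1.\tag{29}$$

To prove it, let $|h|\le1$ on $\Omega$. The maximum principle gives $|h(x)|\le\alpha/|x|$. In the inverted variable $z=x/|x|^2$, the function $P(z)=|x|h(x)$ is a harmonic polynomial of degree at most $N$.

At a point of $S$ with outward normal $\hat n$, the tangent half-space $\hat n\cdot x\ge d$ lies in $\Omega$, where $d=\sqrt{\hat n^TA\hat n}\in[\gamma,\alpha]$. Inversion maps this half-space, together with infinity, onto the ball of center $\hat n/(2d)$ and radius $1/(2d)$. On that ball $|P|\le\alpha$, so Eq. (28) and the chain rule bound $|\nabla h|$ at the surface point by $CN/\gamma$. Subharmonicity extends the bound to $\Omega$.

**Proposition 6:** Let $N\ge2$ and $0<a_{\min}\le a_{\max}$.

(a) For every $h\in\mathcal H_N$ there is a site on $S$ such that every soft landing at that site with $|\ddot r|\le a_{\max}$ satisfies

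$$J(h,r)\ge c\,\bar g\,N^{-3/2}\rho^N\min\left\{t_f,\ \sqrt{\frac\gamma{Na_{\max}}}\right\}.\tag{30}$$

(b) At every site, every soft landing with $\operatorname{dist}(r(t),E)\ge a_{\min}(t_f-t)^2/2$ satisfies

$$J(h_N,r)\le C\,\bar g\,\rho^N\left(N^{-2}\sqrt{\gamma/a_{\min}}+N^{-3}t_f\right).\tag{31}$$

Consequently, for fixed $t_f$, $a_{\min}$ and $a_{\max}$, the quantity $\inf_{h\in\mathcal H_N}\sup_rJ(h,r)$ has exact order $N^{-2}\rho^N$, where the supremum runs over soft landings at all sites that meet both conditions.

**Proof:** Let $g_e=\nabla U-\nabla h$, and choose the site $r_f\in S$ at which $|g_e|$ attains its maximum $e_*$. Proposition 2 gives $e_*\ge cN^{-3/2}\rho^N$. Write

$$U-h=(h_N-h)+\sum_{j\ge N}(h_{j+1}-h_j).$$

By Eq. (14), the gradients of these terms are bounded on $\Omega$ by $Ce_*$ and $Cj^{-3/2}\rho^j$, respectively, and they sum to $g_e$. A Cartesian derivative maps $\mathcal H_j$ into $\mathcal H_{j+1}$. Applying Eq. (29) to each component of each gradient gives

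$$\sup_\Omega|\nabla g_e|\le CNe_*+C\sum_{j\ge N}j^{-1/2}\rho^j\le CNe_*.$$

A soft landing has $|\dot r(t)|\le a_{\max}(t_f-t)$. Integration along the path gives

$$|g_e(r(t))-g_e(r_f)|\le CNe_*\,a_{\max}(t_f-t)^2.$$

Thus $|g_e(r(t))|\ge e_*/2$ whenever $t_f-t\le c(Na_{\max})^{-1/2}$, which proves (a).

For (b), the point $x/\kappa$ lies on $S$, so $\operatorname{dist}(x,E)\le\alpha(\kappa-1)$. Equation (14) then gives

$$J(h_N,r)\le CN^{-3}\rho^N\left[t_f+\int_0^\infty\left(\frac1N+\frac{a_{\min}s^2}{2\alpha}\right)^{-3/2}ds\right].$$

The integral equals $N\sqrt{2\alpha/a_{\min}}$, which proves (b).

The final statement follows because every site admits a landing that meets both conditions, namely a constant deceleration along the normal. ∎

Part (a) applies to a fuel optimal trajectory just as to any other, so no change of optimizer avoids it. The site does depend on the model, however, and the next result shows that this restriction is necessary.

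**Proposition 7:** Fix a landing site, and let $\Pi\subset\Omega$ be the half-space above its tangent plane. For every $N\ge1$ there is an $h\in\mathcal H_N$, depending on the site, such that

$$\sup_\Pi|\nabla U-\nabla h|\le C\,\bar g\,N\rho_0^N,\qquad\rho_0=\sqrt{\frac{\alpha^2-\gamma^2}{\alpha^2+\gamma^2}}.\tag{32}$$

**Proof:** Write $\Pi=\{\hat n\cdot x\ge d\}$ and use the same inversion and ball as in the proof of Eq. (29). For $y$ in Eq. (4), with $y^*=y/|y|^2$,

$$\frac{|x|}{|x-y|}=\frac1{|y|\,|z-y^*|},\qquad|y|\left|y^*-\frac{\hat n}{2d}\right|=\frac{|y-2d\hat n|}{2d}\ge\frac12.$$

Expand the first expression in a Legendre series about the center of the ball. Its term of degree $l$ is a harmonic polynomial in $z$, bounded on the ball by $2q^l$, where $q=|y|/|y-2d\hat n|$. Since $d^2\ge\gamma^2+(\hat n\cdot y)^2$,

$$|y-2d\hat n|^2=|y|^2+4d(d-\hat n\cdot y)\ge|y|^2+2\left(d^2-(\hat n\cdot y)^2\right)\ge|y|^2+2\gamma^2.$$

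Together with $|y|\le f$, this gives $q\le\rho_0$.

Keep the terms with $l\le N$, average over $y$, and divide by $|x|$. The result belongs to $\mathcal H_N$. By Eq. (28), the gradient of the remainder is at most $C\sum_{l>N}l\rho_0^l\le CN\rho_0^N$ on $\Pi$. ∎

## ANALYSIS AND RESULTS

Reference 1 considers three ellipsoids, A1, A2 and A3. With the coefficient $C_{2,0}$ given there, its degree two model has the following vertical acceleration at the north pole:

$$\frac{\partial h}{\partial x_3}(0,0,\gamma)=\frac\mu{\gamma^2}\left[\frac{3(\alpha^2+\beta^2)}{10\gamma^2}-\frac85\right].\tag{33}$$

This is positive for all three asteroids. The modeled gravity therefore points away from the polar landing site, and a better model is needed there.

Table 1 shows the cost of obtaining one by raising the degree. Degrees per digit means the asymptotic increase in $N$ that divides the error by ten. For all sites together it is exactly $\ln10/\ln(1/\rho)$, by Proposition 5. For one fixed site it is at most $\ln10/\ln(1/\rho_0)$, by Proposition 7.

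**Table 1. Accuracy limits for the asteroids of Reference 1.**

| | A1 | A2 | A3 |
|---|---|---|---|
| $\alpha:\beta:\gamma$ | 4:2:1 | 3:2:1 | 2:2:1 |
| Outward polar acceleration of the degree two model ($\mu/\gamma^2$) | 4.4 | 2.3 | 0.8 |
| Best ratio $\rho$ | 0.999745 | 0.996768 | 0.956182 |
| Degrees per digit, all sites | 9029 | 711 | 51 |
| Degrees per digit, one site (upper bound) | 36.8 | 20.7 | 9.1 |

Equation (10) contains no unspecified constant, so it also applies at practical degrees. For $\alpha/\gamma=4$ one has $k=6.15003\ldots$. Take the nodes $u_1,\dots,u_5$ in Table 2, with $u_6=\pi/2$. Since $\varphi$ is increasing,

$$I_n\ge\sum_{j=1}^5\big(\vartheta(u_j)-\vartheta(u_{j+1})\big)\,\varphi(\sin u_j)^n.\tag{34}$$

**Table 2. Data for the lower bound when $\alpha/\gamma=4$.**

| $u_j$ | 0.7 | 0.8 | 0.9 | 1.0 | 1.1 |
|---|---|---|---|---|---|
| $-\ln\varphi(\sin u_j)$ from Eq. (7), at most | 0.02701 | 0.01461 | 0.00790 | 0.00428 | 0.00232 |
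| $\vartheta(u_j)-\vartheta(u_{j+1})$, at least | 0.0588 | 0.0432 | 0.0296 | 0.0185 | 0.0171 |

These values give $I_{22}>0.12$, $I_{102}>0.05$ and $I_{402}>0.01$. On A1, the mean surface error therefore exceeds 12% for every model of degree at most 21. It exceeds 5% through degree 101 and 1% through degree 401. These limits hold however the coefficients are obtained, including a least squares fit to exact surface data.

## CONCLUSION

On a homogeneous nonspherical ellipsoid, the best exterior spherical harmonic model of degree $N$ has a maximum gravity error of exact order $N^{-3/2}\rho^N$. Weights that depend only on the degrees and the aspect ratio attain this order, even when the usual series diverges at the surface. The degree needed for a fixed accuracy is nevertheless exponential in the aspect ratio, and the exponent tends to $\pi^2/4$ as the tolerance decreases. An exponential lower bound also holds for irregular bodies that lie in a thin slab and carry a fixed share of their mass far from the expansion center.

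The lower bounds concern a single exterior expansion used over the whole surface. They do not apply to polyhedron, ellipsoidal harmonic or interior models, and the upper bounds assume exact arithmetic. For convex descent guidance on an elongated asteroid, high accuracy at a moderate degree thus requires either a different representation of gravity or a model refitted to the chosen landing site.

## REFERENCES

[1] R. Pinson and P. Lu, "Rapid Generation of Optimal Asteroid Powered Descent Trajectories via Convex Optimization," AAS 15-616, 2015.

[2] O. Costin, R. D. Costin, C. Ogle and M. Bevis, "On the Domain of Convergence of Spherical Harmonic Expansions," *Communications in Mathematical Physics*, Vol 389, 2022.

[3] M. Bevis et al., "Divergence beneath the Brillouin sphere and the phenomenology of prediction error in spherical harmonic series approximations of the gravitational field," *Reports on Progress in Physics*, Vol 87, 2024, 078301.

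[4] O. Costin, G. V. Dunne and C. Ogle, "Padé Approximants for Geodesy," arXiv:2605.04027, 2026.

[5] R. A. Werner and D. J. Scheeres, "Exterior gravitation of a polyhedron derived and compared with harmonic and mascon gravitation representations of asteroid 4769 Castalia," *Celestial Mechanics and Dynamical Astronomy*, Vol 65, 1997.

[6] R. Garmier and J.-P. Barriot, "Ellipsoidal harmonic expansions of the gravitational potential: theory and application," *Celestial Mechanics and Dynamical Astronomy*, Vol 79, 2001.

[7] Y. Takahashi and D. J. Scheeres, "Small body surface gravity fields via spherical harmonic expansions," *Celestial Mechanics and Dynamical Astronomy*, Vol 119, 2014.

[8] R. Pinson and P. Lu, "Trajectory Design Employing Convex Optimization for Landing on Irregularly Shaped Asteroids," *Journal of Guidance, Control, and Dynamics*, Vol 41, 2018.

[9] T. Krarup, *A Contribution to the Mathematical Foundation of Physical Geodesy*, Copenhagen: Danish Geodetic Institute, 1969.

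[10] B. Bucha and F. Sansò, "Gravitational field modelling near irregularly shaped bodies using spherical harmonics: a case study for the asteroid (101955) Bennu," *Journal of Geodesy*, Vol 95, 2021.

[11] T. Bagby and N. Levenberg, "Bernstein theorems for harmonic functions," *Methods of Approximation Theory in Complex Analysis and Mathematical Physics*, Springer, 1993.

[12] V. Andrievskii, "Uniform harmonic approximation on compact sets in $\mathbb R^k$, $k\ge3$," *SIAM Journal on Mathematical Analysis*, Vol 24, 1993.

[13] L. N. Trefethen, "Polynomial and rational convergence rates for Laplace problems on planar domains," arXiv:2311.17718, 2023.

[14] A. Gopal and L. N. Trefethen, "Representation of conformal maps by rational functions," arXiv:1804.08127, 2018.

[15] O. Costin and G. V. Dunne, "Conformal and uniformizing maps in Borel analysis," *European Physical Journal Special Topics*, Vol 230, 2021.

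[16] W. D. MacMillan, *The Theory of the Potential*, NY: McGraw-Hill, 1930.

[17] G. Szegő, "On the gradient of solid harmonic polynomials," *Transactions of the American Mathematical Society*, Vol 47, 1940.
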